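# A short proof of strong convergence of a hybrid steepest descent method for an infinite family of nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the strong convergence theorem of Onjai-uea, Jaiboon, Kumam and Humphries for common solutions of a system of equilibrium problems, a variational inequality with a $\xi$-inverse-strongly monotone mapping, and countably many nonexpansive fixed point problems. The proof examines only the steps that fail to reduce the distance to the solution by a prescribed factor. It needs no preliminary bound on the iterates and no lemma on recursive inequalities. The original conditions on the step sizes are inconsistent as printed, so we use weaker, consistent ones. The step sizes stay below a constant less than $2\xi$, and the viscosity coefficients are nonsummable and of smaller order than the outer step sizes. The relaxation parameters stay away from one, the resolvent parameters stay away from zero, and the weights of the $W$-mappings lie in $(0,1)$. No condition on differences of consecutive parameters is required.

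**AMS Subject Classification:** 47H09; 47H10; 47J25.

**Keywords:** nonexpansive mapping, $W$-mapping, system of equilibrium problems, variational inequality, hybrid steepest descent method

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. A bifunction $F:C\times C\to\mathbb R$ determines an equilibrium problem, with solution set
$$EP(F)=\{x\in C: F(x,y)\ge0\ \text{ for all } y\in C\}.$$
A system of equilibrium problems asks for a point of $\bigcap_{k=1}^M EP(F_k)$. The choice $F(x,y)=\langle Bx,y-x\rangle$ gives the variational inequality for a mapping $B$, whose solution set we write as $VI(C,B)$. The fixed point set of a mapping $T$ is $\operatorname{Fix}(T)$.

**Definition 1.1.** Let $E\subset H$. A mapping $S:E\to H$ is

1. *nonexpansive* if it is $1$-Lipschitz, and an *$\eta$-contraction* if it is $\eta$-Lipschitz with $0<\eta<1$;
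2. *monotone* if $\langle Sx-Sy,x-y\rangle\ge0$ for all $x,y\in E$;
3. *$\xi$-inverse-strongly monotone*, where $\xi>0$, if $\langle Sx-Sy,x-y\rangle\ge\xi\|Sx-Sy\|^2$ for all $x,y\in E$.

A bounded linear operator $A$ on $H$ is *strongly positive* with coefficient $\bar\gamma>0$ if $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$. We do not require $A$ to be self-adjoint.

Yamada's hybrid steepest descent method [1] solves a strongly monotone variational inequality over the fixed points of a nonexpansive mapping $S$. For the operator $A-\gamma f$, with $f$ a contraction, Marino and Xu [2] used the iteration
$$x_{n+1}=\varepsilon_n\gamma f(x_n)+(I-\varepsilon_nA)Sx_n.$$
Colao and Marino [3] treated an equilibrium problem together with infinitely many nonexpansive mappings. Their scheme combines the resolvent $J_r^F$ with the mappings $W_n$ of Shimoji and Takahashi [4], both recalled below:
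$$x_{n+1}=\varepsilon_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\varepsilon_nA)W_nJ^F_{r_n}x_n.$$

In 2012, Onjai-uea et al. [5, Theorem 3.2] incorporated several bifunctions and a $\xi$-inverse-strongly monotone mapping $B$, arriving at scheme (3.4) below. They stated its strong convergence under the conditions

- (C1) $\varepsilon_n\to0$ and $\sum_n\varepsilon_n=\infty$;
- (C2) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;
- (C3) $\alpha_n,\lambda_n\in[e,g]\subset(0,2\xi)$, $\alpha_n\to0$ and $\lambda_n\to0$;
- (C4) $0\le\delta_n\le b<1$ and $\delta_{n+1}-\delta_n\to0$;
- (C5) $\liminf_nr_{k,n}>0$ and $r_{k,n+1}-r_{k,n}\to0$ for each $k$.

The limits in (C3) contradict the lower bound $e>0$, so one of the two must be removed. The argument in [5] first establishes boundedness and $x_{n+1}-x_n\to0$. It relies on the lemmas of Suzuki [6] and Xu [7], the limit mapping $\lim_nW_n$, Opial's condition and a maximal monotone operator.

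More economical methods are available for related schemes. Maingé [8] introduced the device of going back to the last index at which the error increases. Aoyama and Kohsaka [9] proved an abstract viscosity theorem for sequences of quasinonexpansive mappings. The closest arguments we know are due to Sulaver. In [10], an estimate for the finite mappings $W_n$ replaces the limit mapping. In [11], vanishing resolvent parameters are handled by a ratio condition. Both proofs bound the whole sequence, identify weak limits by demiclosedness, and solve a recursion of the form $s_{n+1}\le(1-b_n)s_n+b_nc_n$.

In this article we prove the theorem of [5] without a separate boundedness argument and without this recursion. With $z$ the intended limit, we select the indices at which
$$\|x_{n+1}-z\|>(1-\tau\varepsilon_n)\|x_n-z\|,$$
where $\tau$ is half of a contraction rate of the scheme. At these indices a single inequality gives boundedness, vanishing residuals and a direct bound on $\|x_{n+1}-z\|$. At all other indices the error contracts by definition. One lemma of Minty type handles all three kinds of constraint.

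Our theorem covers (C1)–(C5) with the two limits in (C3) deleted. It also allows these limits when the lower bound $e$ is replaced by $\varepsilon_n/\lambda_n\to0$. The weights defining $W_n$ are taken in $(0,1)$. Remark 3.6 shows that the conclusion can fail without the ratio condition, or with the weights $0$ and $1$ that the wording of [5] permits.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. We use Banach's contraction principle, the weak sequential compactness of closed balls, and the weak closedness of closed convex sets. For a nonempty closed convex set $K$ and $v\in K$,
$$v=P_Kx\iff\langle x-v,y-v\rangle\le0\quad\forall y\in K.\tag{2.1}$$

The hypotheses on a bifunction $F$ are the usual ones. For all $x,y,w\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tw+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

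Under (A1)–(A4), for each $x\in H$ and $r>0$ exactly one $v\in C$ satisfies
$$F(v,y)+\frac1r\langle y-v,v-x\rangle\ge0\quad\forall y\in C\tag{2.2}$$
(see [12, 13]). It is denoted by $J^F_rx$. This result serves only to define the iteration. The convergence proof uses nothing about $J_r^F$ except (2.2).

The next lemma is Minty's classical argument [14], in the form used for bifunctions in [12].

**Lemma 2.1.** *Let $F$ satisfy (A1)–(A4). Then $EP(F)$ is closed and convex. If $v_n\in C$, $v_n\rightharpoonup q$ and $\liminf_nF(v_n,y)\ge0$ for every $y\in C$, then $q\in EP(F)$.*

**Proof.** We claim that
$$EP(F)=\{q\in C:F(y,q)\le0\ \text{ for all }y\in C\}.$$
The inclusion $\subset$ follows from (A2). Conversely, let $q$ belong to the right side, let $y\in C$, and put $y_t=ty+(1-t)q$ for $0<t<1$. Then
$$0=F(y_t,y_t)\le tF(y_t,y)+(1-t)F(y_t,q)\le tF(y_t,y),$$
and (A3) gives $F(q,y)\ge0$. This proves the claim, so $EP(F)$ is closed and convex by (A4).

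In the second assertion, $q\in C$ and $F(y,\cdot)$ is weakly lower semicontinuous. Hence $F(y,q)\le\liminf_nF(y,v_n)\le0$ by (A2), and the claim applies. $\square$

If $S:C\to H$ is monotone and continuous, then $\langle Sx,y-x\rangle$ satisfies (A1)–(A4), so the lemma applies to $VI(C,S)$. This includes inverse-strongly monotone mappings, which are Lipschitz. As in Browder [15], it also includes $S=I-T$ with $T:C\to C$ nonexpansive. In that case, testing the variational inequality at $y=Tx$ shows that
$$VI(C,I-T)=\operatorname{Fix}(T).\tag{2.3}$$

## 3. Main results

In this section $F_1,\dots,F_M$ satisfy (A1)–(A4), the mappings $T_1,T_2,\ldots:C\to C$ are nonexpansive, and $B:E\to H$ is $\xi$-inverse-strongly monotone on a set $E\supset C$. We assume that
$$\Theta:=\bigcap_{k=1}^\infty\operatorname{Fix}(T_k)\cap\bigcap_{k=1}^MEP(F_k)\cap VI(C,B)\ne\emptyset.$$
By Lemma 2.1 and (2.3), $\Theta$ is closed and convex. Given weights $\mu_k\in(0,1)$, the mappings $W_n:C\to C$ are defined by
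$$U_{n,n+1}=I,\qquad U_{n,k}=\mu_kT_kU_{n,k+1}+(1-\mu_k)I\quad(k=n,\dots,1),\qquad W_n=U_{n,1}.\tag{3.1}$$

The following lemma says that none of the operations in the scheme can move a point without bringing it closer to a given solution. Parts (1) and (2) are standard computations, with a first-order term retained in (2) as in [11]. The argument for (3) is that of [10, Theorem 3.1].

**Lemma 3.1.** *Fix $z\in\Theta$ and $g\in(0,2\xi)$. Put $\kappa=1-\sqrt{g/(2\xi)}>0$ and*
$$\Delta(x,v)=\|x-z\|^2-\|v-z\|^2.$$

1. *If $x\in H$, $r>0$ and $v=J_r^{F_k}x$, then $\Delta(x,v)\ge\|x-v\|^2$.*
2. *If $x\in E$, $0\le\lambda\le g$ and $v=P_C(x-\lambda Bx)$, then*
$$\Delta(x,v)\ge\kappa\|x-v\|^2+2\lambda\kappa\xi\|Bx-Bz\|^2+2\lambda\langle Bz,v-z\rangle,$$
*and all three terms are nonnegative. Moreover, $\Delta(x,y)\ge\kappa\|x-y\|^2$ for $y=(1-\delta)x+\delta v$ with $0\le\delta\le1$.*
3. *For each $k\ge1$ there is $c_k>0$ such that, for all $x\in C$ and $n\ge k$,*
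$$\Delta(x,W_nx)\ge c_k\big(\|x-W_nx\|^2+\|x-T_kx\|^2\big).$$

**Proof.** Expanding the squares gives
$$\Delta(x,v)=\|x-v\|^2+2\langle x-v,v-z\rangle,\tag{3.2}$$
$$\Delta(x,(1-t)x+tv)=t\Delta(x,v)+t(1-t)\|x-v\|^2.\tag{3.3}$$

(1) By (2.2) and (A2), $\langle x-v,v-z\rangle\ge-rF_k(v,z)\ge rF_k(z,v)\ge0$. Now use (3.2).

(2) Put $p=Bx-Bz$. By (2.1) and $\langle p,x-z\rangle\ge\xi\|p\|^2$,
$$\langle x-v,v-z\rangle\ge\lambda\langle Bx,v-z\rangle\ge\lambda\big(\xi\|p\|^2-\|p\|\|x-v\|+\langle Bz,v-z\rangle\big).$$
Insert this in (3.2) and use the arithmetic–geometric mean inequality in the form
$$2\lambda\|p\|\|x-v\|\le\sqrt{\lambda/(2\xi)}\,\big(\|x-v\|^2+2\lambda\xi\|p\|^2\big).$$
This gives the first estimate. Its last term is nonnegative because $z\in VI(C,B)$. By (3.3), $\Delta(x,y)\ge\delta\kappa\|x-v\|^2\ge\kappa\|x-y\|^2$.

(3) Put $\rho_j=\|x-T_jU_{n,j+1}x\|$ for $j\le n$, and $\rho_{n+1}=0$. Since $T_j$ is nonexpansive and fixes $z$, (3.3) gives
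$$\Delta(x,U_{n,j}x)\ge\mu_j\Delta(x,U_{n,j+1}x)+\mu_j(1-\mu_j)\rho_j^2.$$
Iterating, we get $\Delta(x,W_nx)\ge\sum_{j=1}^n\mu_1\cdots\mu_j(1-\mu_j)\rho_j^2$. The coefficients are positive and independent of $x$ and $n$. The assertion follows because $\|x-W_nx\|\le\rho_1$ and
$$\|x-T_kx\|\le\rho_k+\|U_{n,k+1}x-x\|\le\rho_k+\rho_{k+1}.\qquad\square$$

The iterates below may leave $C$. As is implicit in [5], we require the recursion to be defined, that is, $x_n\in E$ whenever $\delta_n>0$. This is automatic if $E=H$. When $\delta_n=0$, the first line of (3.4) means $y_n=x_n$.

**Theorem 3.2.** *Let $F_k$, $T_k$, $B$ and $\Theta\neq\emptyset$ be as above, and let $W_n$ be given by (3.1) with $\mu_k\in(0,1)$. Let $f:H\to H$ be an $\eta$-contraction, let $A$ be strongly positive with coefficient $\bar\gamma$, and let $0<\gamma<\bar\gamma/\eta$. Suppose that $x_1\in C$ and, for $n\ge1$,*
$$\begin{cases}y_n=(1-\delta_n)x_n+\delta_nP_C(x_n-\alpha_nBx_n),\\[2pt] u_n=J^{F_M}_{r_{M,n}}\cdots J^{F_2}_{r_{2,n}}J^{F_1}_{r_{1,n}}y_n,\\[2pt] x_{n+1}=\varepsilon_n\gamma f(u_n)+\beta_nx_n+((1-\beta_n)I-\varepsilon_nA)P_C(W_nu_n-\lambda_nBW_nu_n),\end{cases}\tag{3.4}$$
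*where*

- (H1) *$0\le\alpha_n\le g$ and $0<\lambda_n\le g$ for some $g<2\xi$;*
- (H2) *$\varepsilon_n>0$, $\sum_n\varepsilon_n=\infty$ and $\varepsilon_n/\lambda_n\to0$;*
- (H3) *$\beta_n,\delta_n\in[0,1]$ and $\limsup_n\beta_n<1$;*
- (H4) *$r_{k,n}>0$ and $\liminf_nr_{k,n}>0$ for $k=1,\dots,M$.*

*Then $\{x_n\}$ and $\{u_n\}$ converge strongly to the unique $z\in\Theta$ satisfying*
$$\langle(A-\gamma f)z,x-z\rangle\ge0\quad\forall x\in\Theta.\tag{3.5}$$
*This point is also characterized by $z=P_\Theta(I-A+\gamma f)z$.*

**Proof.** The argument has four steps.

**Step 1.** *Problem (3.5) has exactly one solution.*

Fix $\sigma\in(\gamma\eta,\bar\gamma)$ and put $\tau=(\sigma-\gamma\eta)/2$. Since $\|x-tAx\|^2\le(1-2t\bar\gamma+t^2\|A\|^2)\|x\|^2$ for $t\ge0$, there is $t_0\in(0,1/\sigma)$ such that
$$\|I-tA\|\le1-t\sigma\qquad(0\le t\le t_0).\tag{3.6}$$
By (2.1), for every $t>0$ the solutions of (3.5) are the fixed points of $P_\Theta(I-tA+t\gamma f)$. For $t=t_0$ this mapping is a $(1-2\tau t_0)$-contraction, so there is a unique solution $z$. The choice $t=1$ gives the stated characterization.

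From now on $\Delta$ refers to this $z$, and we put $h=\gamma f(z)-Az$ and $a_n=\|x_n-z\|$.

**Step 2.** *Two inequalities hold whenever the error fails to contract.*

Put $u_n^0=y_n$, $u_n^k=J^{F_k}_{r_{k,n}}u_n^{k-1}$, $w_n=W_nu_n$ and $e_n=P_C(w_n-\lambda_nBw_n)$. By Lemma 3.1, the distance to $z$ does not increase along the chain
$$x_n,\quad u_n^0,\quad u_n^1,\quad\dots,\quad u_n^M=u_n,\quad w_n,\quad e_n.\tag{3.7}$$
In particular, $\|u_n-z\|\le a_n$ and $d_n:=a_n-\|e_n-z\|\ge0$.

By (H1) and (H2), $\varepsilon_n\to0$. So (H3) provides $c>0$ and $n_0$ such that $1-\beta_n-\sigma\varepsilon_n\ge c$ and $\varepsilon_n/(1-\beta_n)\le t_0$ for $n\ge n_0$. From (3.4),
$$x_{n+1}-z-\varepsilon_nh=\varepsilon_n\gamma(f(u_n)-f(z))+\beta_n(x_n-z)+((1-\beta_n)I-\varepsilon_nA)(e_n-z).$$
For $n\ge n_0$, (3.6) bounds the norm of the last term by $(1-\beta_n-\sigma\varepsilon_n)(a_n-d_n)$. Therefore
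$$\|x_{n+1}-z-\varepsilon_nh\|\le(1-2\tau\varepsilon_n)a_n-cd_n.\tag{3.8}$$

Note that $0<\tau\varepsilon_n<1$ for $n\ge n_0$, and define
$$N=\{n\ge n_0:\ a_{n+1}>(1-\tau\varepsilon_n)a_n\}.$$
Let $n\in N$. The left side of (3.8) is at least $(1-\tau\varepsilon_n)a_n-\varepsilon_n\|h\|$, so
$$\tau a_n+c\,\frac{d_n}{\varepsilon_n}\le\|h\|.\tag{3.9}$$
The right side of (3.8) is at most $(1-\tau\varepsilon_n)^2a_n\le(1-\tau\varepsilon_n)a_{n+1}$. By the Cauchy–Schwarz inequality,
$$\langle x_{n+1}-z-\varepsilon_nh,\ x_{n+1}-z\rangle\le(1-\tau\varepsilon_n)a_{n+1}^2,$$
that is,
$$\tau a_{n+1}^2\le\langle h,x_{n+1}-z\rangle.\tag{3.10}$$

**Step 3.** *If $N$ is infinite, then $a_{n+1}\to0$ along $N$.*

In this step $n$ runs through $N$. By (3.9), the points (3.7) stay bounded and
$$\Delta(x_n,e_n)\le2a_nd_n=O(\varepsilon_n).$$
The left side is the sum of the nonnegative values of $\Delta$ at consecutive pairs in (3.7). Hence each of these values is $O(\varepsilon_n)$, and by Lemma 3.1 the differences of consecutive points tend to $0$. It follows that
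$$x_{n+1}-e_n=\beta_n(x_n-e_n)+\varepsilon_n(\gamma f(u_n)-Ae_n)\to0.$$
Lemma 3.1(3) also gives $u_n-T_ku_n\to0$ for each $k$. Since $\Delta(w_n,e_n)/\lambda_n\to0$ by (H2), Lemma 3.1(2) gives $Bw_n\to Bz$ and $\langle Bz,e_n-z\rangle\to0$. Using (2.2) and (H4) in the first line, we obtain for every $y\in C$
$$\begin{aligned}&F_k(u_n^k,y)\ge r_{k,n}^{-1}\langle y-u_n^k,\ u_n^{k-1}-u_n^k\rangle\to0&&(1\le k\le M),\\&\langle(I-T_k)u_n,\ y-u_n\rangle\to0&&(k\ge1),\\&\langle Bw_n,y-w_n\rangle=\langle Bz,y-e_n\rangle+o(1)\to\langle Bz,y-z\rangle\ge0.\end{aligned}$$

Choose a subsequence of $N$ along which $\langle h,x_{n+1}-z\rangle$ tends to its upper limit and $x_{n+1}$ converges weakly, say to $q$. Along it, all the points (3.7) converge weakly to $q$. Lemma 2.1, applied to each of the three lines above, shows with (2.3) that $q\in\Theta$. By (3.10) and (3.5),
$$\tau\limsup_{n\in N}a_{n+1}^2\le\langle h,q-z\rangle\le0.$$

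**Step 4.** *The whole sequence converges.*

If $N$ is finite, then $a_{n+1}\le(1-\tau\varepsilon_n)a_n$ for all large $n$, and $a_n\to0$ because $\sum_n\varepsilon_n=\infty$.

If $N$ is infinite and $n>\min N$, let $m(n)$ be the largest element of $N$ below $n$. The error does not increase at the indices strictly between $m(n)$ and $n$, so $a_n\le a_{m(n)+1}$. Since $m(n)\to\infty$, Step 3 gives $a_n\to0$.

Thus $x_n\to z$. Finally, $\|u_n-z\|\le a_n$ gives $u_n\to z$. $\square$

The two special cases considered in [5] follow at once.

**Corollary 3.3.** *Let $F_k$, $B$ and $f$ be as in Theorem 3.2, assume (H1)–(H4), and suppose that $\Theta=\bigcap_{k=1}^MEP(F_k)\cap VI(C,B)\ne\emptyset$. Let $x_1\in C$, define $y_n$ and $u_n$ as in (3.4), and set*
$$x_{n+1}=\varepsilon_nf(u_n)+\beta_nx_n+(1-\beta_n-\varepsilon_n)P_C(u_n-\lambda_nBu_n).$$
*Then $\{x_n\}$ and $\{u_n\}$ converge strongly to the unique fixed point of $P_\Theta f$.*

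**Proof.** Apply Theorem 3.2 with $T_k=I$ for all $k$, $A=I$ and $\gamma=\bar\gamma=1$. $\square$

**Corollary 3.4.** *In the setting of Theorem 3.2, let $M=1$ and $E=C$, and let $\varepsilon_n,\beta_n,\lambda_n,r_{1,n}$ satisfy their conditions in (H1)–(H4). Let $x_1\in C$, put $u_n=J^{F_1}_{r_{1,n}}x_n$, and define $x_{n+1}$ by the last line of (3.4). Then $\{x_n\}$ and $\{u_n\}$ converge strongly to the solution of (3.5).*

**Proof.** Take $\alpha_n=\delta_n=0$. $\square$

**Remark 3.5.** Condition (C1) and the bound $\lambda_n\ge e>0$ imply (H2), while (H1), (H3) and (H4) are contained in the other assumptions of [5]. So Theorem 3.2 yields [5, Theorem 3.2] without using the inconsistent limits in (C3). The lower bound in (C2), the bound $b<1$ in (C4), and the difference conditions in (C4) and (C5) are not needed. Neither is the bound $\sup_k\mu_k<1$ assumed in [5, Lemma 3.1].

**Remark 3.6.** The ratio condition and the restriction on the weights cannot be omitted. The following examples resemble those in [11, Section 5] and [10, Proposition 4.7]. Fix $s>0$ and take
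$$H=C=\mathbb R,\quad F_k=0,\quad A=I,\quad f\equiv1,\quad\gamma=\bar\gamma=\xi=r_{k,n}=1,$$
$$\eta=\beta_n=\tfrac12,\quad\delta_n=0,\quad\varepsilon_n=\frac{s}{2(n+s)}.$$

(a) Let $B=I$, $T_k=I$, $\mu_k=\frac12$ and $\alpha_n=\lambda_n=1/n$. Then $\Theta=\{0\}$, and (C1)–(C5) hold except for the lower bound $e$. The scheme becomes
$$x_{n+1}=x_n+\varepsilon_n\Big(1-x_n-\frac{x_n}{s}\Big),$$
which is constant if $x_1=s/(1+s)$. Thus simply deleting the lower bound in (C3) gives a false statement. Here $\varepsilon_n/\lambda_n\to s/2$, so no positive limit can replace $0$ in (H2).

(b) Let $B=0$, $\alpha_n=\lambda_n=1$, $T_1=T_2=-I$ and $T_k=I$ for $k\ge3$. Again $\Theta=\{0\}$. If $\mu_1=0$ or $\mu_2=1$, then $W_n=I$ for $n\ge2$. Hence $x_{n+1}-1=(1-\varepsilon_n)(x_n-1)$ for $n\ge2$, and $x_n\to1\notin\Theta$.
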